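# Expressing and Estimating g-Identifiable Causal Effects: A Short Self-Contained Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether a causal effect is determined by a collection of observational and experimental distributions is the problem of *g-identification*. Jung, Díaz, Tian and Bareinboim [2023] showed that every g-identifiable effect is a function of generalized sequential back-door adjustments, and they bounded the error of the corresponding multiply robust estimator. Their first theorem rests on the completeness of g-identification, which they import from the literature. In this paper, we prove both theorems from first principles. Specifically, we give an exact formula for the effect of adding weak confounding to an unconfounded model, and we use inclusion–exclusion to hide this confounding from all available experiments at once. This proves completeness in about a page, with positive distributions and any prescribed finite domains. We then derive the error bound from one deterministic inequality.

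## 1 Introduction

Drawing causal conclusions from several studies involves two tasks. *Identification* asks whether the effect $P_{\mathbf x}(\mathbf y)=P(\mathbf y\mid do(\mathbf x))$ is determined by a causal graph and the available distributions. *Estimation* asks how accurately it can be recovered from samples. Jung et al. [2023] connect these tasks in two main theorems. The first says that their algorithm writes every g-identifiable effect in terms of g-mSBD (generalized multi-outcome sequential back-door) adjustments. The second bounds the error of the resulting estimator by a root-$n$ term plus products of nuisance errors.

The difficult part is the word "every". When the algorithm fails, one must exhibit two models that differ on the target and agree on all the experiments, although each experiment may be insufficient for a different reason.

**Example 1.** Two drugs $X_1,X_2$ affect an outcome $Y$, and each is confounded with it. The graph has edges $X_i\to Y$ and $X_i\leftrightarrow Y$ for $i=1,2$. One trial randomizes $X_1$ and leaves $\{X_2,Y\}$ confounded. Another randomizes $X_2$ and leaves $\{X_1,Y\}$ confounded. To show that $P_{x_1,x_2}(y)$ is not g-identifiable, a single pair of models must agree on both trials. ∎

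For one observational distribution, completeness is due to Shpitser and Pearl [2006] and Huang and Valtorta [2006]. For arbitrary experiments, Lee et al. [2019] extract a structure called a thicket, decompose it into hedgelets, build parity models on it, and carry the discrepancy down to $\mathbf Y$. Kivva et al. [2022] observed that these models violate positivity, and gave another proof using specially designed domains and linear algebra. Lee et al. [2022] amended the original construction. Recent work uses noisy binary parity models for a single hedge [arXiv:2612.36892] and extends elementary counterexamples to larger problems [arXiv:2612.11242]. Jung et al. [2023] cite Lee et al., and Huang and Valtorta, for this step.

Our argument draws on several earlier ideas. The c-factor identities are those of Tian and Pearl [2002, 2003]. Random signs on bidirected edges go back to the parity models of Shpitser and Pearl [2006]. Perturbing a discrete model along a bidirected-connected set, with arbitrary dependence on the parents of that set, is the idea behind the dimension computation of Evans [2018]. The telescoping bias identity is known in the literature on sequential regression [Rotnitzky et al., 2017; Luedtke et al., 2017; Chernozhukov et al., 2022]. We prove everything that we use from these sources.

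This paper makes two contributions.

1. We prove the expression theorem, including completeness, from one perturbation formula and inclusion–exclusion. To our knowledge this argument is new. It needs no thickets, hedgelets, spanning trees or enlarged domains, and positivity holds by construction.
2. We prove the error theorem without an empirical-process lemma, a central limit theorem or a Taylor expansion. The differentiability and boundedness conditions that Jung et al. impose on the identifying function need not be assumed.

### 1.1 Preliminaries

Bold capitals denote sets of variables, and lower case denotes their values. The graph $G$ on $\mathbf V$ has directed and bidirected edges and a fixed topological order $\prec$. For an ordered set $\mathbf A$, let $\overline{\mathbf A}^i$ be its first $i$ elements. We write $G(\mathbf T)$ for the induced subgraph and $an(\mathbf A)_{G(\mathbf T)}$ for $\mathbf A$ together with its ancestors in it. The set $\mathbf A$ is *ancestral* in $G(\mathbf T)$ if $\mathbf A=an(\mathbf A)_{G(\mathbf T)}$.

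We write $\mathrm{Pa}(\mathbf T)$ for the variables that have a child in $\mathbf T$. This set may intersect $\mathbf T$. A nonempty set $\mathbf T$ is *connected* if the bidirected edges of $G(\mathbf T)$ connect it. The *c-components* of a graph are its maximal connected sets.

**Structural Causal Models (SCMs).** Each variable $V$ is a function of its parents and of some mutually independent exogenous variables, and $G$ records the arguments of these functions. Variables that share an exogenous argument are joined by a bidirected edge. Integrating out private noise, we describe the mechanism of $V$ by a kernel $k_V(v\mid pa_V,\mathbf u_V)$. Every kernel arises in this way. The *c-factor* of $\mathbf S\subseteq\mathbf V$ is the following function of $\mathbf v$:

$$Q[\mathbf S]:=P(\mathbf s\mid do(\mathbf v\setminus\mathbf s))=\mathbb E\prod_{V\in\mathbf S}k_V(v\mid pa_V,\mathbf U_V).\tag{1}$$

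It depends only on the values of $\mathbf S\cup\mathrm{Pa}(\mathbf S)$. ∎

**Experiments and g-identification.** We are given a collection $\mathbb Z=\{\mathbf Z_i\}$ of subsets of $\mathbf V$. Randomizing $\mathbf Z\in\mathbb Z$ yields a distribution $P_{\sigma(\mathbf Z)}$, whose conditional given $\mathbf z$ is $P_{\mathbf z}=Q[\mathbf V\setminus\mathbf Z]$. The empty set corresponds to observational data. For disjoint $\mathbf X,\mathbf Y$, the effect $P_{\mathbf x}(\mathbf y)$ is *g-identifiable* if any two SCMs with graph $G$ that have the same positive distributions $P_{\sigma(\mathbf Z)}$, $\mathbf Z\in\mathbb Z$, give it the same value. ∎

### 1.2 Problem Statement

Our aim is to prove Theorems 1 and 2 of Jung et al. [2023] under their standing assumption.

**Assumption 1 (Regularity).** *All variables are discrete, and there is $c>0$ with $P_{\sigma(\mathbf Z)}(\mathbf v)>c$ for all $\mathbf v$ and all $\mathbf Z\in\mathbb Z$.*

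In particular, all domains are finite. As usual, each has at least two values. Appendix A contains all proofs, and Appendix B discusses continuous covariates.

## 2 Expressing Causal Effects through g-mSBD Adjustments

We first recall the building block of Jung et al. [2023].

**Definition 1 (g-mSBD adjustment).** Let $\mathbf W,\mathbf R$ be disjoint and ordered by $\prec$ as $\mathbf R_0,W_1,\mathbf R_1,\dots,W_m,\mathbf R_m$, where the $\mathbf R_i$ may be empty. Write $\overline{\mathbf R}^{i}=(\mathbf R_0,\dots,\mathbf R_i)$. Let $\mathbf C\subseteq\mathbf W$, and let $\mathbf z_1,\dots,\mathbf z_m$ be values of sets $\mathbf Z_1,\dots,\mathbf Z_m\in\mathbb Z$ disjoint from $\mathbf W$, with repetitions allowed. The g-mSBD adjustment is

$$A_0(\mathbf w\setminus\mathbf c,\mathbf r):=\sum_{\mathbf c}\prod_{i=1}^m P_{\mathbf z_i}(w_i\mid\overline{\mathbf w}^{i-1},\overline{\mathbf r}^{i-1}\setminus\mathbf z_i).\tag{2}$$

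The algorithm uses four standard identities.

**Lemma 1 (c-factor Identities).**

*(a) If $\mathbf A$ is ancestral in $G(\mathbf T)$, then $Q[\mathbf A]=\sum_{\mathbf t\setminus\mathbf a}Q[\mathbf T]$.*

*(b) If no bidirected edge joins the disjoint sets $\mathbf S,\mathbf S'$, then $Q[\mathbf S\cup\mathbf S']=Q[\mathbf S]Q[\mathbf S']$.*

*(c) Let $\mathbf Z\in\mathbb Z$ and $\mathbf A\subseteq\mathbf V\setminus\mathbf Z$, and let $\mathbf S$ be a c-component of $G(\mathbf A)$. Then each $Q[\overline{\mathbf A}^i]$ is a marginal of $Q[\mathbf A]$, and*

$$Q[\mathbf S]=\prod_{i:A_i\in\mathbf S}Q[\overline{\mathbf A}^i]\big/Q[\overline{\mathbf A}^{i-1}].$$

*(d) If moreover $\mathbf A$ is ancestral in $G(\mathbf V\setminus\mathbf Z)$, then $Q[\mathbf S]$ equals the g-mSBD adjustment $\prod_jP_{\mathbf z}(s_j\mid\overline{\mathbf s}^{j-1},\overline{\mathbf r}^{j-1})$ with $\mathbf R=\mathrm{Pa}(\mathbf S)\setminus(\mathbf S\cup\mathbf Z)$.*

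Let $\mathbf D:=an(\mathbf Y)_{G(\mathbf V\setminus\mathbf X)}$, and let $\mathbf D_1,\mathbf D_2,\dots$ be the c-components of $G(\mathbf D)$. Since $P_{\mathbf x}=Q[\mathbf V\setminus\mathbf X]$, parts (a) and (b) give

$$P_{\mathbf x}(\mathbf y)=\sum_{\mathbf d\setminus\mathbf y}Q[\mathbf D]=\sum_{\mathbf d\setminus\mathbf y}\prod_jQ[\mathbf D_j].\tag{3}$$

**Algorithm 1 (GID of Jung et al. [2023], with the recursion written as a loop).**

1. If the target is itself an available quantity $P_{\mathbf z_i}(\mathbf y)$, return it.
2. For each $\mathbf D_j$, try the sets $\mathbf Z_i\in\mathbb Z$ disjoint from $\mathbf D_j$ until an attempt succeeds. If none does, return FAIL. An attempt starts from the c-component $\mathbf T\supseteq\mathbf D_j$ of $G(an(\mathbf Y)_G\setminus\mathbf Z_i)$, writes $Q[\mathbf T]$ by Lemma 1(d), and repeats the following.
   - Put $\mathbf A:=an(\mathbf D_j)_{G(\mathbf T)}$ and obtain $Q[\mathbf A]$ by Lemma 1(a).
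   - If $\mathbf A=\mathbf D_j$, the attempt succeeds. If $\mathbf A=\mathbf T\ne\mathbf D_j$, it fails.
   - Otherwise, replace $\mathbf T$ by the c-component of $G(\mathbf A)$ containing $\mathbf D_j$, and obtain its c-factor by Lemma 1(c).
3. Return the right side of Eq. (3).

Jung et al. also allow a sum, product or quotient of adjustments to be rewritten as a single adjustment equal to it. This changes neither the value returned nor whether the algorithm fails. Section 3 treats arbitrary adjustments, so it covers the rewritten expressions too.

To analyze failure, we perturb an unconfounded model. For each variable $V$, take a positive kernel $p_V(v\mid pa_V)$. Also fix a function $\lambda_V(v)$ that is nowhere zero and satisfies $\sum_v\lambda_V(v)=0$. Write $p_{\mathbf S}:=\prod_{V\in\mathbf S}p_V$ and $\lambda_{\mathbf S}:=\prod_{V\in\mathbf S}\lambda_V$. The model with kernels $p_V$ has $Q[\mathbf S]=p_{\mathbf S}$.

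**Lemma 2 (Perturbation).** *Let $\mathbf T_1,\dots,\mathbf T_J$ be connected sets, not necessarily distinct, any two of which intersect. Let $h_j$ be any real function of the values of $\mathrm{Pa}(\mathbf T_j)$. For all small $\varepsilon>0$, there is an SCM with graph $G$ and positive kernels in which, for every $\mathbf S\subseteq\mathbf V$,*

$$Q[\mathbf S]=p_{\mathbf S}\Big(1+\varepsilon\sum_{j:\,\mathbf T_j\subseteq\mathbf S}h_j\,\frac{\lambda_{\mathbf T_j}}{p_{\mathbf T_j}}\Big).\tag{4}$$

Eq. (4) is exact, and an intervention on any variable of $\mathbf T_j$ switches off the $j$th term. Alternating signs can therefore make the terms cancel in every available experiment.

**Proposition 1 (Failure Implies Non-identifiability).** *Suppose Algorithm 1 returns FAIL. For any prescribed finite domains and any values $\mathbf x,\mathbf y$, there are two SCMs with graph $G$ and positive kernels that agree on $P_{\sigma(\mathbf Z)}$ for all $\mathbf Z\in\mathbb Z$ and disagree on $P_{\mathbf x}(\mathbf y)$.*

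**Theorem 1 (Expression Theorem [Jung et al., 2023, Theorem 1]).** *If $P_{\mathbf x}(\mathbf y)$ is g-identifiable, then Algorithm 1 returns a valid expression*

$$P_{\mathbf x}(\mathbf y)=f(\{A_0^k\}_{k=1}^K),$$

*where the $A_0^k$ are g-mSBD adjustments and $f$ is composed of marginalizations, multiplications and divisions.*

**Example 2 (The two models for Example 1).** Let all variables take the values $\pm1$. In the first model they are independent fair signs. In the second, the edge $X_i\leftrightarrow Y$ carries independent fair signs $U_i,U_i'$. Let $h$ be the indicator of the treatment pair of interest, and set

$$k_{X_i}=\tfrac12\big(1+x_i(\varepsilon^{1/2}U_i+\varepsilon^{1/3}U_i')\big),$$

$$k_Y=\tfrac12\big(1+yh\,(\varepsilon-\varepsilon^{1/2}U_1x_1-\varepsilon^{1/2}U_2x_2+\varepsilon^{1/3}U_1'U_2'x_1x_2)\big).$$

The relative perturbation is $yh(\varepsilon-\varepsilon)=0$ in each trial, and $yh(\varepsilon-\varepsilon-\varepsilon+\varepsilon)=0$ in observational data. However, $P_{x_1,x_2}(y)=(1+\varepsilon yh)/2$. ∎

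## 3 Bounding the Estimation Error

Fix an adjustment (2) and its arguments. Let $P_i:=P_{\sigma(\mathbf Z_i)}(\cdot\mid\mathbf z_i,\mathbf r_0)$, with expectation $\mathbb E_i$. Let $H_i:=(W_1,\mathbf R_1,\dots,W_i,\mathbf R_i)$ be the *history* at level $i$. For a function $g(H_i)$, put $\check g:=g(H_{i-1},W_i,\mathbf r_i)$. The next three definitions restate Definitions 2–4 of Jung et al. [2023].

**Definition 2 (Nuisances).** Put $\mu_0^{m+1}:=\mathbb 1_{\mathbf w\setminus\mathbf c}(\mathbf W\setminus\mathbf C)$. For $i=m-1,\dots,1$, the level-$i$ nuisances are

$$\mu_0^{i+1}(H_i):=\mathbb E_{i+1}[\check\mu_0^{i+2}\mid H_i],\qquad \pi_0^i(H_i):=\mathbb 1_{\mathbf r_i}(\mathbf R_i)\,\frac{P_i(H_{i-1},W_i)}{P_{i+1}(H_i)}.$$

**Remark 1 (Conventions).** Definition 2 presupposes that $\mathbf z_{i+1}$ and $\overline{\mathbf r}^{i}$ agree on shared variables. If no $\mathbf Z_{i+1}$ contains a variable of $H_i$, the formulas are defined at every history, and we call every history *admissible*. Otherwise they are undefined at some histories. We then call admissible only the histories with $\mathbf R_j=\mathbf r_j$ for all $1\le j\le i$, and read the level-$i$ nuisances and their estimates as zero elsewhere. In both cases, each admissible history has $P_{i+1}$-probability greater than $c$.

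We measure level-$i$ errors in the norm $\|\cdot\|$ of $L_2(P_{i+1})$. This is at most $c^{-1/2}$ times the $L_2(P_{\sigma(\mathbf Z_{i+1})})$ norm used by Jung et al., so the results below also hold in their norm.

**Definition 3 (DR-g-mSBD Estimator).** Randomly split the $n_i$ samples from $P_i$ into a fixed number $L$ of folds, of equal size up to rounding. Let $\hat P_{i,\ell}$ be the empirical distribution of fold $\ell$, with expectation $\hat{\mathbb E}_{i,\ell}$. Let $\mu_\ell^{i+1},\pi_\ell^i$ be estimates trained on the other folds. Put $\mu_\ell^{m+1}:=\mu_0^{m+1}$ and $\overline\pi_\ell^i:=\prod_{j=1}^i\pi_\ell^j$. The estimator is $\hat A:=L^{-1}\sum_\ell\hat A_\ell$, where

$$\hat A_\ell:=\hat{\mathbb E}_{1,\ell}[\check\mu_\ell^2]+\sum_{i=1}^{m-1}\hat{\mathbb E}_{i+1,\ell}\big[\overline\pi_\ell^i(\check\mu_\ell^{i+2}-\mu_\ell^{i+1})\big].\tag{5}$$

Its error satisfies an inequality that holds for every realization of the data.

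**Proposition 2 (Deterministic Error Bound).** *If all $\mu_\ell^{i+1},\pi_\ell^i$ are bounded in absolute value by $B\ge1$, then*

$$|\hat A_\ell-A_0|\le 2B^m\sum_{i=1}^m\sum_{\mathbf v}|\hat P_{i,\ell}(\mathbf v)-P_i(\mathbf v)|+\sum_{i=1}^{m-1}B^{i-1}\|\mu_\ell^{i+1}-\mu_0^{i+1}\|\,\|\pi_\ell^i-\pi_0^i\|.\tag{6}$$

We now combine the adjustments. An adjustment that $f$ uses at several arguments is listed once for each, so that $A_0^1,\dots,A_0^K$ are numbers. The index $k$ marks the objects belonging to $A_0^k$.

**Definition 4 (MR-gID Estimator).** The estimator of $\psi_0:=f(\{A_0^k\})$ is $\hat\psi:=f(\{\hat A^k\})$.

**Assumption 2 ($L_2$-Consistency).** *All errors $\|\mu_{k,\ell}^{i+1}-\mu_{k,0}^{i+1}\|$ and $\|\pi_{k,\ell}^i-\pi_{k,0}^i\|$ are $o_P(1)$.*

This is part of Assumption 2 of Jung et al. [2023]. We do not need the rest of that assumption.

**Theorem 2 (Error Theorem [Jung et al., 2023, Theorem 2]).** *Under Assumptions 1 and 2, as all $n_{k,i}\to\infty$,*

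$$\hat\psi-\psi_0=\sum_{k=1}^K\sum_{i=1}^{m^k}O_P(n_{k,i}^{-1/2})+\frac1L\sum_{k=1}^K\sum_{\ell=1}^L\sum_{i=1}^{m^k-1}O_P\big(\|\mu_{k,\ell}^{i+1}-\mu_{k,0}^{i+1}\|\,\|\pi_{k,\ell}^i-\pi_{k,0}^i\|\big).\tag{7}$$

**Corollary 1 (Multiple Robustness).** *In place of Assumption 2, suppose that the estimates are uniformly bounded and that, for each $k,\ell,i$, at least one of $\mu_{k,\ell}^{i+1},\pi_{k,\ell}^i$ is $L_2$-consistent. Then Eq. (7) holds and $\hat\psi$ is consistent.*

## 4 Conclusions

We proved the two main theorems of Jung et al. [2023] directly from the definition of an SCM. An exact perturbation formula (Lemma 2) and inclusion–exclusion give a positive counterexample whenever the algorithm fails (Prop. 1). This yields the expression theorem (Thm. 1), even when the domains are fixed in advance, for example to be binary. A deterministic inequality (Prop. 2) yields the error theorem (Thm. 2) and multiple robustness (Cor. 1).

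# Supplement

## A Proofs

### A.1 Proof of Lemma 1

(a) The last variable of $\mathbf T\setminus\mathbf A$ has no child in $\mathbf T$. In the product (1) for $Q[\mathbf T]$, it therefore occurs only in its own kernel, which sums to one. Remove it and repeat.

(b) The two groups of kernels in Eq. (1) depend on disjoint, hence independent, sets of exogenous variables.

(c) Kernels are at most one, so every subset of $\mathbf V\setminus\mathbf Z$ has c-factor at least $Q[\mathbf V\setminus\mathbf Z]>0$. Each $\overline{\mathbf A}^i$ is ancestral in $G(\mathbf A)$, so (a) gives the first claim. By (b), $Q[\overline{\mathbf A}^i]=Q[\overline{\mathbf A}^i\cap\mathbf S]\,Q[\overline{\mathbf A}^i\setminus\mathbf S]$. Hence, for $A_i=S_j$,

$$Q[\overline{\mathbf A}^i]\big/Q[\overline{\mathbf A}^{i-1}]=Q[\overline{\mathbf S}^j]\big/Q[\overline{\mathbf S}^{j-1}].\tag{A.1}$$

The product of the right sides telescopes to $Q[\mathbf S]$.

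(d) By (a), the left side of Eq. (A.1) is now $P_{\mathbf z}(s_j\mid\overline{\mathbf a}^{i-1})$. The right side depends only on $\overline{\mathbf s}^j$, $\overline{\mathbf r}^{j-1}$ and $\mathbf z$. Averaging over the other conditioning variables shows that both sides equal $P_{\mathbf z}(s_j\mid\overline{\mathbf s}^{j-1},\overline{\mathbf r}^{j-1})$. □

### A.2 Proof of Lemma 2

Each $h_j$ is a linear combination of indicators of single configurations of $\mathrm{Pa}(\mathbf T_j)$. Such an indicator is a product, over $V\in\mathbf T_j$, of functions of $pa_V$. After listing $\mathbf T_j$ once for each term, we may therefore assume that $h_j=\prod_{V\in\mathbf T_j}h_{j,V}(pa_V)$.

For each $j$ and each bidirected edge $e$ of $G(\mathbf T_j)$, let $U_{j,e}$ be an independent fair sign shared by the endpoints of $e$. Define

$$k_V:=p_V+\lambda_V\sum_{j:\,V\in\mathbf T_j}\varepsilon^{1/|\mathbf T_j|}\,h_{j,V}\prod_{e\ni V}U_{j,e},$$

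where $e$ ranges over the bidirected edges of $G(\mathbf T_j)$ at $V$. Since $\lambda_V$ sums to zero, $k_V$ sums to one. It is positive for small $\varepsilon$.

Expand $\prod_{V\in\mathbf S}k_V$. In each term, every $V$ selects either $p_V$ or one index $j$. Let $\mathbf S_j\subseteq\mathbf S\cap\mathbf T_j$ be the set of variables that select $j$. The sign $U_{j,e}$ occurs once for each endpoint of $e$ in $\mathbf S_j$. The term therefore has mean zero if, for some $j$, a bidirected edge joins $\mathbf S_j$ to $\mathbf T_j\setminus\mathbf S_j$.

Since $\mathbf T_j$ is connected, in each remaining term every $\mathbf S_j$ is either empty or all of $\mathbf T_j$, and the signs multiply to one. The $\mathbf S_j$ are disjoint, while any two $\mathbf T_j$ intersect, so at most one $\mathbf S_j$ is nonempty. The remaining terms are thus $p_{\mathbf S}$ and, for each $j$ with $\mathbf T_j\subseteq\mathbf S$, the term $\varepsilon h_j\lambda_{\mathbf T_j}p_{\mathbf S\setminus\mathbf T_j}$. Their sum is Eq. (4). □

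### A.3 Proof of Proposition 1

Let $\mathbf C$ be the c-component of $G(\mathbf D)$ at which the algorithm fails, and put $N:=\{i:\mathbf Z_i\cap\mathbf C=\emptyset\}$. For each $i\in N$, the failed attempt ends with a connected set $\mathbf T_i$ such that

$$\mathbf C\subsetneq\mathbf T_i\subseteq\mathbf V\setminus\mathbf Z_i,\qquad\mathbf T_i\setminus\mathbf C\subseteq\mathrm{Pa}(\mathbf T_i).$$

The last inclusion holds because $\mathbf T_i=an(\mathbf C)_{G(\mathbf T_i)}$. For $I\subseteq N$, put $\mathbf T_I:=\mathbf C\cup\bigcup_{i\in I}\mathbf T_i$. These sets contain $\mathbf C$, are connected, and satisfy $\mathbf T_I\setminus\mathbf C\subseteq\mathrm{Pa}(\mathbf T_I)$.

**The two models.** Extend $(\mathbf x,\mathbf y)$ to a configuration $\mathbf v^*$, and call a variable *starred* when it takes its value in $\mathbf v^*$. Let $h$ be the indicator that all of $\mathrm{Pa}(\mathbf C)$ is starred. The first model has positive kernels $p_V$, to be chosen below. The second is obtained from Lemma 2 with the sets $\mathbf T_I$ and the functions

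$$h_I:=(-1)^{|I|}\,h\,\frac{p_{\mathbf T_I\setminus\mathbf C}}{\lambda_{\mathbf T_I\setminus\mathbf C}}.$$

The function $h_I$ depends only on $\mathrm{Pa}(\mathbf T_I)$, because that set contains $\mathbf T_I\setminus\mathbf C$. Since $h_I\lambda_{\mathbf T_I}/p_{\mathbf T_I}=(-1)^{|I|}h\lambda_{\mathbf C}/p_{\mathbf C}$, summing over $I$ in Eq. (4) gives

$$Q[\mathbf S]=p_{\mathbf S}\Big(1+\varepsilon\,\frac{h\lambda_{\mathbf C}}{p_{\mathbf C}}\;\mathbb 1[\mathbf C\subseteq\mathbf S]\prod_{i\in N}\big(1-\mathbb 1[\mathbf T_i\subseteq\mathbf S]\big)\Big).\tag{A.2}$$

**Agreement on the experiments.** Take $\mathbf S=\mathbf V\setminus\mathbf Z_i$. If $i\notin N$, then $\mathbf C\not\subseteq\mathbf S$. If $i\in N$, then $\mathbf T_i\subseteq\mathbf S$. In both cases Eq. (A.2) gives $Q[\mathbf S]=p_{\mathbf S}$. Under the same randomization, the models therefore have the same $P_{\sigma(\mathbf Z_i)}$.

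**Disagreement on the target.** Take $\mathbf S=\mathbf D$. This set contains $\mathbf C$. It contains no $\mathbf T_i$, because $\mathbf C$ is a maximal connected subset of $\mathbf D$. By Eqs. (3) and (A.2), the two values of $P_{\mathbf x}(\mathbf y)$ differ by $\varepsilon\Delta(p)$, where

$$\Delta(p):=\sum_{\mathbf d\setminus\mathbf y}h\,\lambda_{\mathbf C}\,p_{\mathbf D\setminus\mathbf C}.$$

The summand involves only $\mathbf D\cup\mathbf X$, and $\mathbf X,\mathbf Y$ are starred. It remains to find positive kernels with $\Delta(p)\ne0$. Since $\Delta$ is continuous and positive kernels are dense among all kernels, it suffices to find any kernels with this property.

Choose kernels under which $V$ is starred if and only if all its parents are starred. In a nonzero summand of $\Delta$, every starred $V\in\mathbf D$ has all its parents starred. This is forced by $p_V$ if $V\notin\mathbf C$, and by $h$ if $V\in\mathbf C$. Every variable of $\mathbf D$ has a directed path to $\mathbf Y$ within $\mathbf D$, so all of $\mathbf D$ is starred. Only this summand survives, and $\Delta=\lambda_{\mathbf C}(\mathbf v^*)\ne0$.

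Fix nearby positive kernels with $\Delta(p)\neq0$, and then choose $\varepsilon$ as in Lemma 2. □

### A.4 Proof of Theorem 1

An output of Step 1 is a g-mSBD adjustment by the chain rule. In Step 2, each attempt terminates because $\mathbf T$ strictly shrinks. It begins with a g-mSBD adjustment by Lemma 1(d), since $an(\mathbf Y)_G\setminus\mathbf Z_i$ is ancestral in $G(\mathbf V\setminus\mathbf Z_i)$. All later operations are the marginalizations, multiplications and divisions justified by Lemma 1(a,c) and Eq. (3). These identities hold at every configuration, so any free variable outside $\mathbf X\cup\mathbf Y$ may be fixed arbitrarily.

Thus every returned expression is valid and has the stated form. By Proposition 1, the algorithm does not return FAIL on a g-identifiable effect. □

### A.5 Proof of Proposition 2

Drop the index $\ell$ from the nuisances. Let $\overline A$ be Eq. (5) with each $\hat{\mathbb E}_{i,\ell}$ replaced by $\mathbb E_i$, holding the fitted functions fixed. The integrands are bounded by $2B^m$, so $|\hat A_\ell-\overline A|$ is at most the first sum in Eq. (6).

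Unrolling the recursion in Definition 2 gives the sum of products (2). That is, $\mathbb E_1[\check\mu_0^2]=A_0$. For $1\le i\le m-1$ and any $g(H_i)$ that vanishes off the admissible histories, the same definition gives

$$\mathbb E_{i+1}\big[g\,(\check\mu_0^{i+2}-\mu_0^{i+1})\big]=0,\tag{A.3}$$

$$\mathbb E_{i+1}[\pi_0^i\,g]=\sum_{h_{i-1},w_i}P_i(h_{i-1},w_i)\,g(h_{i-1},w_i,\mathbf r_i)=\mathbb E_i[\check g].\tag{A.4}$$

Put $e^i:=\mu^i-\mu_0^i$, so that $e^{m+1}=0$, and put $\overline\pi^0:=1$. Then

$$\begin{aligned}
\overline A-A_0&=\mathbb E_1[\check e^2]+\sum_{i=1}^{m-1}\mathbb E_{i+1}\big[\overline\pi^i(\check e^{i+2}-e^{i+1})\big]\\
&=\sum_{i=1}^{m-1}\Big(\mathbb E_i[\overline\pi^{i-1}\check e^{i+1}]-\mathbb E_{i+1}[\overline\pi^ie^{i+1}]\Big)\\
&=\sum_{i=1}^{m-1}\mathbb E_{i+1}\big[\overline\pi^{i-1}(\pi_0^i-\pi^i)\,e^{i+1}\big].
\end{aligned}\tag{A.5}$$

The first line uses Eq. (A.3) with $g=\overline\pi^i$. The second shifts an index. The third uses Eq. (A.4) with $g=\overline\pi^{i-1}e^{i+1}$. Since $|\overline\pi^{i-1}|\le B^{i-1}$, the Cauchy–Schwarz inequality bounds the last line by the second sum in Eq. (6). □

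### A.6 Proof of Theorem 2 and Corollary 1

Each admissible history has probability greater than $c$. The largest absolute error of a nuisance estimate is therefore at most $c^{-1/2}$ times its $L_2$ error. By Assumption 2, Proposition 2 applies with $B=O_P(1)$.

Given the fold sizes, each of the finitely many frequencies $\hat P_{i,\ell}(\mathbf v)$ is unbiased and has variance $O(1/n_i)$. By Chebyshev's inequality, $\sum_{\mathbf v}|\hat P_{i,\ell}(\mathbf v)-P_i(\mathbf v)|=O_P(n_i^{-1/2})$. Averaging Eq. (6) over $\ell$ and summing over $k$ bounds $\sum_k|\hat A^k-A_0^k|$ by the right side of Eq. (7), which is $o_P(1)$.

The numbers $A_0^k$ are positive, and $f$ uses only sums, products and quotients. No denominator vanishes at $\{A_0^k\}$, so $f$ is Lipschitz on a neighborhood of this point, with some constant $\kappa$. With probability tending to one, $\{\hat A^k\}$ lies in this neighborhood, and then

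$$|\hat\psi-\psi_0|\le\kappa\sum_k|\hat A^k-A_0^k|.$$

This proves Eq. (7).

Assumption 2 served only to make $B=O_P(1)$ and the products of errors $o_P(1)$. The hypotheses of Corollary 1 give both facts directly, so the corollary follows as well. □

## B Discussion

### B.1 Sample Splitting and Continuous Covariates

The proof of Theorem 2 never uses independence between the nuisance estimates and the evaluation folds. Under Assumption 1, the theorem therefore also holds without sample splitting.

Jung et al. [2023, Appendix C] also discuss continuous variables that are integrated out inside the adjustments. Eq. (A.5) holds in that setting with densities in place of probabilities. Boundedness of the estimates no longer follows from $L_2$-consistency, so it must be assumed. Their Lemma S.6 implicitly needs such a bound too, when it drops the factor $\overline\pi^{i-1}$. With bounded estimates, condition on the training folds. Each average in Eq. (5) then has variance $O(1/n_i)$, so Chebyshev's inequality gives $\hat A_\ell-\overline A=\sum_iO_P(n_i^{-1/2})$. The rest of the proof is unchanged.
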